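# Linear Embedding Before the Invariant: A Sharp Johnson–Lindenstrauss Lemma for Data under Finite Group Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim (2012) compresses data with equivalences under a finite group $G$ by applying an invariant and then a random linear map. His embedding dimension depends on the number $k$ of equivalence classes, and so saves a term $\log\#G$. We ask how much of this saving survives when the linear map goes first and must preserve the actual distances. Such a map should commute with $G$, which makes it a bank of $m$ group convolutions, or channels.

We show that $O(\epsilon^{-2}(\log k+\log\log\#G))$ Gaussian channels preserve all distances among the $k\cdot\#G$ points up to factors $1\pm\epsilon$. More precisely, we find the optimal number of channels for every finite group, in terms of its low-dimensional representations. For a pair of classes we also find the leading constant. Up to a constant factor, the lower bound holds even for estimating one distance between two classes.

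## 1 Introduction

Many kinds of data have no preferred ordering of their coordinates. A multichannel periodic recording carries the same information after a time shift, and a graph does after relabelling. When the equivalences come from a finite group $G$, the natural measure of dissimilarity is the orbit distance
$$\operatorname{dist}(a,b)=\min_{g\in G}\|a-gb\|.$$

Lim [1] embeds such data in two steps: a tensor invariant, then a random linear map. His Johnson–Lindenstrauss lemma pays only for the $k$ equivalence classes, and not for their $k\cdot\#G$ members. However, it needs a discriminability hypothesis, and it measures distances between tensor powers. Some distortion is unavoidable for invariants, because orbit spaces generally have no nearly isometric Euclidean embedding [2].

Here the steps are reversed. We first apply a random linear map that commutes with $G$, so that its output is again data with equivalences under $G$. If the map preserves every $\|a-gb\|$, it preserves orbit distances, and any invariant may be applied afterwards. A union bound over $g$ brings back the term $\log\#G$. *Is that term real?*

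**Main results:** Let $G_d$ be the quotient of $G$ seen by its real representations of dimension at most $d$, and put
$$\Lambda(G,\beta)=\max_{d\ge1}\ \frac1d\log\frac{1+\log\#G_d}{\beta}.\tag{1.1}$$
For a pair of orbits and failure probability $\beta\le1/4$, the least possible number of channels is
$$(4+o(1))\,\epsilon^{-2}\Lambda(G,\beta)\tag{1.2}$$
as $\epsilon\to0$ and $\Lambda\to\infty$, uniformly over all finite groups. Gaussian filters achieve this (Theorem 3.1). No other random equivariant linear map does better, however its output is decoded (Theorem 3.3). For $k$ orbits, the two bounds hold with $\beta/k^2$ and $\beta/k$ in place of $\beta$. Estimating only $\operatorname{dist}(a,b)$ saves at most a constant factor (Theorem 3.4).

**Significance of this work:** An orbit costs at most as much as $\log\#G$ points, and no hypothesis on the data is needed. For signals of period $n$ and fixed $\beta$, formula (1.2) is $(2+o(1))\epsilon^{-2}\log\log n$, whereas the union bound has order $\epsilon^{-2}\log n$. For symmetric groups, the dependence on the group disappears. Note that what is reduced is the number of channels, each of which has $\#G$ coordinates. The results therefore concern data with many channels.

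**More discussion on related prior work:** For the trivial group, the order $\epsilon^{-2}\log(1/\beta)$ is optimal by [3, 4], and the constant $4$ by [5].

The closest earlier results concern random convolutions. Nachum et al. [6] prove concentration for a fixed pair of inputs. Haider et al. [7] prove tail bounds for one signal, and give evidence that good conditioning on the whole space takes logarithmically many filters in the filter length. Applied to all shifts, such bounds cost $\log\#G$. Mroueh, Voinea and Poggio [8] prove a Johnson–Lindenstrauss-type theorem for a group-averaged kernel. Work in Lim's order of steps, such as [9], gives bi-Lipschitz invariants.

Our main tool bounds a *total sensitivity* in the sense of Langberg and Schulman [10]. The idea that such quantities are polylogarithmic in $\#G$ comes from the sparsification of codes and Cayley graphs [11, 12], see also [13]. For the constant in (1.2) we prove a bound linear in $\log\#G$. Its proof compares entropy growth with displacement, a familiar method for random walks on groups [14]. Testing between Gaussian mixtures is a standard route to sketching lower bounds, see [15].

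**Organization:** Section 2 sets up the objects, Section 3 states the results, and Section 4 proves them. Two standard Gaussian estimates are proved in the appendix.

## 2 Preliminaries

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and a subscript such as in $C_\eta$ shows dependence on a parameter.

### 2.1 Data spaces and filter banks:

A **data space** is a finite-dimensional Euclidean space $E$ with an orthogonal action of $G$. The main example is $\mathbb R[\mathcal X]$, where $G$ permutes a finite set $\mathcal X$ (a **$G$-space**). A linear map $\Phi$ is **equivariant** if $\Phi g=g\Phi$ for all $g\in G$.

A **channel** is a copy of $\mathbb R[G]$, with $G$ acting by left translation. The equivariant linear maps $E\to\mathbb R[G]^m$ are exactly the filter banks
$$(\Phi a)_{g,j}=(m\,\#G)^{-1/2}\langle a,gu_j\rangle,\qquad u_1,\dots,u_m\in E,\tag{2.1}$$
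since such a map is determined by its coordinates at the identity $e$. In particular,
$$\dim\operatorname{Hom}_G(E,\mathbb R[G]^m)=m\dim E.\tag{2.2}$$
The **Gaussian filter bank** takes the $u_j$ to be independent standard Gaussian vectors.

Taking the $u_j$ to be an orthonormal basis, and rescaling, embeds any data space isometrically in some $\mathbb R[\mathcal X]$. Also, if a $G$-space $\mathcal Y$ has $m$ orbits, then $\mathbb R[\mathcal Y]$ embeds in $\mathbb R[G]^m$. So our lower bounds cover all targets with $m$ orbits.

### 2.2 Low-dimensional quotients of $G$:

Irreducible representations are over $\mathbb R$. Let $K_d$ be the intersection of the kernels of those of dimension at most $d$. Write
$$G_d=G/K_d,\qquad L_d=1+\log\#G_d.$$
By (1.1),
$$\log(1/\beta)\le\Lambda(G,\beta)\le\log(1/\beta)+\log(1+\log\#G).$$

**Example [Periodic data]:** For the cyclic group of order $n$, we have $\#G_1\le2$ and $G_2=G$. For fixed $\beta$, this gives $\Lambda=\frac12\log\log n+O(1)$.

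**Example [Data on the cube]:** For the translation group $\mathbb Z_2^\ell$ of the cube, $G_1=G$. Hence $\Lambda=\log(\ell/\beta)+O(1)$.

**Example [Choice and graphical data]:** For $\mathrm{Sym}_\ell$ with $\ell\ge5$, we have $\#G_d=2$ for $d<\ell-1$. Hence $\Lambda=\log(1/\beta)+O(1)$, uniformly in $\ell$.

## 3 Three Theorems on Equivariant Linear Embeddings

### 3.1 How many channels preserve all distances?

Put $\alpha(y)=\frac12(y-\log(1+y))$, so that $\alpha(y)\sim y^2/4$ as $y\to0$.

**Theorem 3.1.** *Let $\mathcal V$ be a union of $k$ orbits in a data space, and let $\epsilon,\beta,\eta\in(0,1)$. Suppose that*
$$m\ \ge\ \frac{\Lambda(G,\beta/k^2)+3\log(20/\eta)}{\alpha((1-\eta)^2\epsilon)}.\tag{3.1}$$
*Then, with probability at least $1-\beta$, the Gaussian filter bank satisfies*
$$(1-\epsilon)\|a-b\|^2\le\|\Phi a-\Phi b\|^2\le(1+\epsilon)\|a-b\|^2\quad\text{for all }a,b\in\mathcal V.\tag{3.2}$$

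By equivariance, (3.2) implies the same inequalities for orbit distances. In particular, $\Phi$ keeps inequivalent points of $\mathcal V$ inequivalent.

The proof gives two variants.

**Corollary 3.2.**

1. *Let $G$ be abelian, and regard $a\in\mathbb R[\mathcal X]^N$ as a matrix with $N$ columns. Let $P$ be an $N\times m$ matrix of independent $\mathcal N(0,1/m)$ entries. If $m$ is at least twice the bound (3.1), then $a\mapsto aP$ satisfies (3.2) with probability at least $1-\beta$.*
2. *For any $G$, if $m>\log(200k^2)/\alpha(\epsilon/2)$, then some filter bank depending on $\mathcal V$ satisfies (3.2).*

So for periodic data, one small matrix can be applied at every time step. The second part shows that the dependence on $G$ is entirely the price of choosing $\Phi$ without seeing the data.

### 3.2 Can any other random map use fewer?

An **$m$-channel sketch** assigns to each $G$-space $\mathcal X$ a random equivariant linear map $\Phi:\mathbb R[\mathcal X]\to\mathbb R[G]^m$. Its law is arbitrary, but independent of the data.

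The sketch **$(\epsilon,\beta)$-estimates** a family of functions of $a_1,\dots,a_k$ if for each $\mathcal X$ there is a possibly randomized rule with the following property. For all $a_1,\dots,a_k$, given $\Phi,\Phi a_1,\dots,\Phi a_k$, the rule outputs all their values within factors $1\pm\epsilon$, with probability at least $1-\beta$.

**Theorem 3.3.** *Let $0<\eta<1$, $0<\epsilon\le\eta/11$, $0<\beta\le1/4$ and $k\ge2$. If an $m$-channel sketch $(\epsilon,\beta)$-estimates all the numbers $\|a_s-ga_t\|^2$, then*
$$m\ \ge\ 4(1-\eta)\,\epsilon^{-2}\big(\Lambda(G,\beta/k)-C_\eta\big).$$

Dividing $\beta$ by $4$ increases $\Lambda$ by at most $\log4$. So Theorems 3.1 and 3.3 with $k=2$ give (1.2). For general $k$ they differ asymptotically by a factor of at most $2$, because $\Lambda(G,\beta/k^2)\le2\Lambda(G,\beta/k)$.

### 3.3 Is the orbit distance alone any cheaper?

**Theorem 3.4.** *There is an absolute constant $c>0$ such that the following holds for every finite group, $0<\epsilon\le c$ and $0<\beta\le1/4$. If an $m$-channel sketch $(\epsilon,\beta)$-estimates the single number $\operatorname{dist}(a,b)^2$, then*
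$$m\ge c\,\epsilon^{-2}\Lambda(G,\beta).$$

## 4 Technical Proofs

### 4.1 Proof of Theorem 3.1:

With so few channels, $\Phi$ may distort many isotypic components (for periodic data, many frequencies). The first lemma limits how much the components can matter to a given orbit. We read $0/0$ as $0$.

**Lemma 4.1.** *Let a finite group $\Gamma$ act orthogonally on an orthogonal sum $\bigoplus_iE_i$ of invariant subspaces. For $x=(x_i)$, put*
$$\sigma_i=\max_{g\in\Gamma}\frac{\|x_i-gx_i\|^2}{\|x-gx\|^2}.$$
*Then $\sum_i\sigma_i\le64\log\#\Gamma$.*

*Proof.* Write $\phi_i(g)=\|x_i-gx_i\|^2$ and $\phi=\sum_i\phi_i$. Each $\sqrt{\phi_i}$ is subadditive and invariant under inversion. From now on, indices range over those $i$ with $\sigma_i>0$, and $g_i$ attains the maximum defining $\sigma_i$.

We first choose the rates of a random walk. The matrix $Q_{ij}=\phi_i(g_j)/\phi(g_j)$ is nonnegative, with column sums at most $1$. Hence $y=\sum_{s\ge0}(Q/2)^s\mathbf 1$ converges, is positive, and satisfies $Qy\le2y$. With $\lambda_j=y_j/\phi(g_j)$, this reads
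$$\sum_j\lambda_j\phi_i(g_j)\le2\lambda_i\phi_i(g_i)/\sigma_i.\tag{4.1}$$

Let $p_t$ be the law of the continuous-time walk that starts at $e$ and is multiplied on the left by each of $g_j,g_j^{-1}$ at rate $\lambda_j$. In the group algebra,
$$p_t=e^{-t\Delta},\qquad\Delta=\sum_j\lambda_j(2-g_j-g_j^{-1}).$$
Since $\Delta$ acts as a positive semidefinite operator, (4.1) gives
$$\mathbb E_{p_t}\phi_i=2\langle x_i,(1-e^{-t\Delta})x_i\rangle\le2t\langle x_i,\Delta x_i\rangle\le4t\lambda_i\phi_i(g_i)/\sigma_i.$$

Let $S_i=\{h:\phi_i(h)<\phi_i(g_i)/4\}$ and $t_i=\sigma_i/(64\lambda_i)$. For $t\le t_i$, Markov's inequality gives $p_t(S_i)\ge3/4$. By subadditivity, $S_i$ and $g_iS_i$ are disjoint. So $p_t$ and $p_t(g_i\,\cdot)$ are at total variation distance at least $1/2$ for $t\le t_i$.

Let $H(t)$ be the entropy of $p_t$. For $t>0$, the law $p_t$ is positive on the subgroup generated by the $g_j$. Summing over that subgroup,
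$$H'(t)=\sum_j\lambda_j\sum_h\big(p_t(g_jh)-p_t(h)\big)\log\frac{p_t(g_jh)}{p_t(h)}.$$
The inner sum is a sum of two relative entropies. It is therefore nonnegative, and by Pinsker's inequality it is at least $1$ when $t\le t_j$. Since $0\le H\le\log\#\Gamma$, integration gives
$$\log\#\Gamma\ge\sum_j\lambda_jt_j=\frac1{64}\sum_j\sigma_j.\qquad\square$$

Next we control one component. The following estimate is proved in the appendix.

**Lemma 4.2.** *Let $S=\sum_s\mu_s\gamma_s^2$, where the $\gamma_s$ are independent standard normals, $\sum_s\mu_s=1$ and $0\le\mu_s\le1/M$. Then $\Pr\{|S-1|>y\}\le2e^{-M\alpha(y)}$ for all $y>0$.*

**Lemma 4.3.** *Let $a,b$ lie in an isotypic component whose irreducible type $U$ has dimension $d$. Let $W=\operatorname{span}(Ga\cup Gb)$. For the Gaussian filter bank, let $\xi\ge0$ be the least number with $|\|\Phi z\|^2-\|z\|^2|\le\xi\|z\|^2$ on $W$. Then for $t>0$ and $0<\eta<1$,*
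$$\Pr\{\xi>t\}\le2(5/\eta)^{2d}\,e^{-md\,\alpha((1-\eta)t)}.$$

*Proof.* For a unit vector $z\in W$,
$$\|\Phi z\|^2=\frac1m\sum_ju_j^TR_zu_j,\qquad R_z=\frac1{\#G}\sum_g(gz)(gz)^T.$$
The operator $R_z$ is positive semidefinite, has trace $1$, and commutes with $G$. Each nonzero eigenvalue has multiplicity at least $d$, and so is at most $1/d$. Thus Lemma 4.2 applies with $M=md$.

The space $W$ may have dimension $2d^2$, but a smaller subspace determines $\xi$. Fix $0\ne v\in U$, and put
$$W_0=\{f(v):f\in\operatorname{Hom}_G(U,W)\}.$$
As $W$ is a quotient of $\mathbb R[G]^2$, equation (2.2) gives $\dim W_0\le2d$. Every nonzero invariant subspace of $W$ contains a copy of $U$, and hence a nonzero vector of $W_0$. This applies to the eigenspaces of the invariant quadratic form $\|\Phi z\|^2-\|z\|^2$ on $W$. So $\xi$ is attained on $W_0$.

The unit sphere of $W_0$ has an $\eta/2$-net of size at most $(5/\eta)^{2d}$. At some point of the net, the form has absolute value at least $(1-\eta)\xi$. A union bound finishes the proof. $\square$

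*Proof of Theorem 3.1.* There are at most $k^2$ pairs $a,b$ of orbit representatives, allowing $a=b$. Fix one. By equivariance, it suffices to control all the vectors $z=a-gb$ with failure probability at most $\beta'=\beta/k^2$.

Let $E=\bigoplus_iE_i$ be the isotypic decomposition, with irreducible types of dimensions $d_i$. Put
$$\sigma_i=\max_g\frac{\|a_i-gb_i\|^2}{\|a-gb\|^2}.$$
We claim that for every $d$,
$$\sum_{i:\,d_i=d}\sigma_i\le128L_d.\tag{4.2}$$
Discarding the components with $d_i\ne d$ only increases these ratios, and $G_d$ acts on the remaining space $E'$. Apply Lemma 4.1 to the point $(a,b)\in E'\oplus E'$ and the group $G_d\wr\mathrm{Sym}_2$, which has order $2(\#G_d)^2$. The element $(x,y)\mapsto(gy,g^{-1}x)$ moves the $i$-th component by squared distance $2\|a_i-gb_i\|^2$. This proves (4.2).

Let $\xi_i$ be the quantity of Lemma 4.3 for $a_i,b_i$, and put $t_0=(1-\eta)\epsilon$. An equivariant map sends distinct isotypic components to orthogonal subspaces. Hence, for all $z=a-gb$ simultaneously,
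$$\big|\|\Phi z\|^2-\|z\|^2\big|\le\sum_i\xi_i\|z_i\|^2\le\Big(t_0+\sum_i\sigma_i(\xi_i-t_0)_+\Big)\|z\|^2.$$
Failure therefore requires $\sum_i\sigma_i(\xi_i-t_0)_+>\eta\epsilon$.

Put $T=m\,\alpha((1-\eta)t_0)$. By (3.1), $T\ge\Lambda(G,\beta')+3\log(20/\eta)\ge1$. Convexity of $\alpha$ gives $m\,\alpha((1-\eta)t)\ge Tt/t_0$ for $t\ge t_0$. Integrating the tail bound of Lemma 4.3,
$$\mathbb E(\xi_i-t_0)_+\le2\epsilon\,(5/\eta)^{2d_i}e^{-Td_i}.$$
By definition, $L_de^{-d\Lambda(G,\beta')}\le\beta'$. Markov's inequality and (4.2) now bound the failure probability by
$$\frac{256}\eta\sum_{d\ge1}L_d(5/\eta)^{2d}e^{-Td}\le\frac{256\beta'}\eta\sum_{d\ge1}\Big(\frac\eta{320}\Big)^d\le\beta'.\qquad\square$$

*Proof of Corollary 3.2.* (1) The map $a\mapsto aP$ is equivariant. For a unit vector $z$, the variable $\|zP\|^2$ has the form in Lemma 4.2, with weights at most $1/m$. Since $d\le2$ for abelian groups, Lemma 4.3 holds with $m/2$ in place of $m$. The rest of the proof is unchanged.

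(2) The restriction of $\Phi$ to $E_i$ depends only on the $E_i$-components of the filters. By Lemma 4.3 with $\eta=1/2$, with positive probability these give $\xi_i\le\epsilon$ for all $k^2$ pairs. Choose such components separately for each $i$, and add them. $\square$

### 4.2 Proof of Theorem 3.3:

We need many low-dimensional components that can be moved almost independently. A **$\theta$-system of size $r$** consists of an abelian subgroup $A\le G$ and, for $1\le j\le r$:

- an element $g_j\in A$ and a character $\chi_j:A\to\mathbb C^\times$;
- an irreducible representation $U_j$ of $G$, and a unit vector $v_j\in U_j$ with $\|v_j-gv_j\|=|1-\chi_j(g)|$ for all $g\in A$.

We require, for every $i$,
$$|1-\chi_i(g_i)|\ge1,\qquad\sum_{j\ne i}|1-\chi_j(g_i)|\le\theta.\tag{4.3}$$
The $U_j$ need not be distinct.

**Lemma 4.4.** *Let $U$ be irreducible of dimension at most $d$. Let $H\le G$ have image of order $e^\lambda>1$ in $O(U)$, and let $0<\theta\le1/2$. There is a $\theta$-system with $A\le H$, in which every $U_j$ has the dimension and kernel of $U$, and whose size satisfies*
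$$r\ge\frac{c\lambda}{d^2\log((2+\lambda)/\theta)}.$$

*Proof.* Let $q\ge2$ be the largest multiplicative order of an eigenvalue of an element of $H$ on $U$, and let $h$ attain it. Distinct elements of the image of $H$ are at least $2\sin(\pi/q)\ge4/q$ apart in operator norm. Comparing volumes gives $e^\lambda\le(1+q/2)^{d^2}\le q^{d^2}$. Thus
$$\lambda/d^2\le\log q\le\lambda.$$

Let $t$ be coprime to $q$. In some Galois conjugate of $U\otimes\mathbb C$, the element $h$ has the eigenvalue $\exp(2\pi\mathrm it/q)$. Galois conjugation preserves degrees, kernels and Frobenius–Schur indicators of irreducible characters. So this conjugate is the complexification of an irreducible real representation with the dimension and kernel of $U$. That representation contains a plane (a line if $q=2$) on which $h$ rotates by $2\pi t/q$. Any unit vector there has the required form for $A=\langle h\rangle$ and the character $h^n\mapsto\exp(2\pi\mathrm int/q)$.

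It remains to choose frequencies $t_j$ and elements $g_i=h^{n_i}$. By Chebyshev's estimate, some prime $p\le C(2+\lambda)$ does not divide $q$. Let $B$ be the least power of $p$ exceeding $13/\theta$.

If $q<B$, take $r=1$, $t_1=1$ and $n_1=\lfloor q/2\rfloor$. Otherwise take $r=\lfloor\log q/\log B\rfloor$ and $t_j=B^{j-1}$, and let $n_i$ be an integer nearest to $q\lfloor B/2\rfloor B^{-i}$. Then
$$\left|\frac{n_it_j}q-\lfloor B/2\rfloor B^{j-i-1}\right|\le\frac{B^{j-1}}{2q},$$
and these errors sum over $j$ to at most $1/B$. The main term $\lfloor B/2\rfloor B^{j-i-1}$ is an integer for $j>i$, and lies in $[1/3,1/2]$ for $j=i$. Its sum over $j<i$ is at most $1/B$. Since $4\pi/B\le\theta$ and $B>26$, we obtain (4.3).

In both cases $r\ge\log q/(2\log B)$, and $\log B\le C\log((2+\lambda)/\theta)$. $\square$

**Lemma 4.5.** *Let $d\ge1$ and $0<\theta\le1/2$. For some*
$$r\ge\frac{cL_d}{d^2\log(2L_d/\theta)},$$
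*there are irreducible $U_1,\dots,U_r$ of dimension at most $d$, vectors $x_j,y_j\in U_j$, and elements $g_1,\dots,g_r\in G$, such that $D_{ij}=\|x_j-g_iy_j\|^2$ satisfies*
$$D_{ii}>0,\qquad\sum_{j\ne i}D_{ij}\le\theta D_{ii}.$$

*Proof.* If $G_d$ is trivial, use the *trivial instance*: $r=1$, $U_1=\mathbb R$ with trivial action, $x_1=1$, $y_1=0$ and $g_1=e$.

Otherwise choose a strictly decreasing chain $G=H_0>\dots>H_s=K_d$, where $H_l=H_{l-1}\cap\ker V_l$ and $V_l$ is irreducible of dimension at most $d$. Apply Lemma 4.4 to each pair $V_l,H_{l-1}$, and call the resulting system batch $l$. The values of $\lambda$ sum to $\log\#G_d\ge cL_d$. So the batches together have the stated size.

In batch $l$, put $x_j=y_j=\kappa^lv_j$ for a small $\kappa>0$. An element $g_i$ of batch $l$ has $D_{ii}\ge\kappa^{2l}$. It lies in $H_{l-1}$, so it fixes the vectors of all earlier batches. The other members of its own batch contribute at most $\theta^2\kappa^{2l}\le\theta D_{ii}/2$. Later batches contribute at most $4r\kappa^{2l+2}$, which is at most $\theta D_{ii}/2$ for small $\kappa$. $\square$

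Both lower bounds use the following random data. Take $x_0,y_0$ in a data space $E_0$, and $x_j,y_j\in U_j$ with $\dim U_j\le d$. In $E_0\oplus\bigoplus_j(U_j\otimes\mathbb R^N)$, put
$$a=\big(x_0,(x_j\otimes w_j)_j\big),\qquad b=\big(y_0,(y_j\otimes w_j)_j\big),\tag{4.4}$$
where the $w_j\sim\mathcal N(0,s_jI_N/N)$ are independent. By Section 2.1, we may regard these points as lying in some $\mathbb R[\mathcal X]$. As $N\to\infty$, for every $g$ we have convergence in probability:
$$\|a-gb\|^2\to\|x_0-gy_0\|^2+\sum_js_j\|x_j-gy_j\|^2.\tag{4.5}$$

**Lemma 4.6.** *Put $M=md$, and let $N\ge M$. For any $m$-channel sketch, the triple $(\Phi,\Phi a,\Phi b)$ can be simulated, without knowing the $s_j$, from independent vectors $Z_j\sim\mathcal N(0,s_jI_M)$. The same holds jointly for several independent pairs.*

*Proof.* By (2.2), the linear map $w\mapsto\Phi(\,\cdot\otimes w)\in\operatorname{Hom}_G(U_j,\mathbb R[G]^m)$ has rank at most $M$. So it factors through an $M\times N$ matrix $P_j$ with orthonormal rows, depending only on $\Phi$. Thus $\Phi a$ and $\Phi b$ are functions of $\Phi$ and the vectors $Z_j=\sqrt NP_jw_j$. Given any value of $\Phi$, these vectors have the stated law. $\square$

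The last ingredient is proved in the appendix.

**Lemma 4.7.** *Let $0<\tau\le1/2$. Let $p$ be the least error probability in deciding between $\mathcal N(0,(1+\tau)I_M)$ and $\mathcal N(0,(1-\tau)I_M)$ from one sample, with equal priors. For every $\theta>0$,*
$$\log\frac1{2p}\le\frac{M\tau^2}4(1+2\tau+\theta)+\frac1{2\theta}.$$

*Proof of Theorem 3.3.* Put $\theta=\eta/11$ and $\tau=\epsilon/(1-3\theta)$, and fix $d$. Use the vectors of Lemma 4.5 in (4.4), with $E_0=0$. Let $s_j=1\pm\tau$, with independent uniform signs. Take $k'=\lfloor k/2\rfloor$ independent pairs of this kind as the data, adding the point $0$ if $k$ is odd.

By (4.5), the limit of $\|a-g_ib\|^2/\sum_jD_{ij}$ is at least $1+(1-2\theta)\tau$ if the $i$-th sign is positive. It is at most $1-(1-2\theta)\tau$ otherwise. Since $(1-2\theta)\tau>\epsilon$, an estimate within factors $1\pm\epsilon$ distinguishes the two cases. The sketch therefore recovers all $k'r$ signs with probability at least $1-\beta-o(1)$.

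By Lemma 4.6 and independence, no rule succeeds with probability above $(1-p)^{k'r}$. Letting $N\to\infty$ gives $k'rp\le-\log(1-\beta)\le2\beta$. We have $k'\ge k/3$ and $2\tau\le3\theta$, so Lemma 4.7 yields
$$\frac{md\tau^2}4(1+4\theta)\ge\log\frac{kr}{12\beta}-\frac1{2\theta}.$$

Lemma 4.5 gives $\log r\ge(1-\theta)\log L_d-2\log d-C_\theta$. Dividing by $d$ and maximizing over $d$,
$$\frac{m\tau^2}4(1+4\theta)\ge(1-\theta)\big(\Lambda(G,\beta/k)-C'_\theta\big).$$
The theorem follows because $(1-3\theta)^2(1-\theta)/(1+4\theta)\ge1-11\theta$. $\square$

### 4.3 Proof of Theorem 3.4:

Now only the best alignment of $a$ and $b$ counts. So we construct many alignments that tie exactly, each depending on its own component.

**Lemma 4.8.** *There is an absolute constant $c_0>0$ with the following property. For every $d$, there are $r\ge\max(1,cL_d^{1/8}/d)$ irreducible representations $U_j$ of dimension at most $d$, a data space $E_0$, vectors $x_0,y_0\in E_0$ and $x_j,y_j\in U_j$, and elements $g_1,\dots,g_r$, such that:*

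- *the function $F(g)=\sum_{j=0}^r\|x_j-gy_j\|^2$ attains its minimum $D>0$ at every $g_i$;*
- *$\|x_i-g_iy_i\|^2\ge c_0D$ for every $i\ge1$.*

*Proof.* We may replace $G$ by $G_d$. Put $r=\lfloor c_1L_d^{1/8}/d\rfloor$, where $c_1$ is a small absolute constant. If $r\le1$, use the trivial instance with $E_0=0$. So assume $r\ge2$, and put $\theta=1/L_d\le r^{-2}$.

*Step 1: a $\theta$-system of size at least $7r^2$, in dimensions at most $d$.* Take a minimal jointly faithful family $V_1,\dots,V_s$ of irreducible representations of dimension at most $d$.

If $s<\sqrt{L_d}$, then some $V_l$ has image of order $e^\lambda$ with $\lambda\ge\sqrt{L_d}/2$. Lemma 4.4 gives a system of size at least $cL_d^{1/4}/d^2\ge7r^2$.

If $s\ge\sqrt{L_d}$, minimality gives elements $h_i\ne e$ acting trivially on every $V_j$ with $j\ne i$. They commute, since their commutators act trivially on every $V_j$. In $V_i$, choose a line or plane on which $h_i$ acts by a nontrivial sign or rotation. The group $A=\langle h_1,\dots,h_s\rangle$ acts there through a character $\chi_i$. Some power $g_i$ of $h_i$ has $|1-\chi_i(g_i)|\ge1$. This is a system of size $s\ge7r^2$.

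In either case, divide the unit circle into $7r$ equal arcs. Keep $r$ members whose values $\chi_i(g_i)$ lie in one arc, and renumber them. These values are within $1/r$ of $\zeta=\chi_1(g_1)$. The elements $g_i$ are distinct by (4.3). Put $x_j=y_j=v_j$ and $\rho=|1-\zeta|\in[1,2]$.

*Step 2: approximate ties on $A$.* For $g\in A$, define
$$t_j(g)=|1-\chi_j(g)|\quad(1\le j\le r),\qquad t_0(g)=\Big|\zeta-\prod_{j=1}^r\chi_j(g)\Big|.$$
The triangle inequality gives $\sum_{j=0}^rt_j\ge\rho$. The function $f(t)=t^2+6\sqrt t$ is increasing, and $f(t)/t$ is decreasing on $(0,2]$. Consequently
$$F_1(g):=\sum_{j=0}^rf(t_j(g))\ge f(\rho).$$
At $g_i$ we have
$$|t_i-\rho|\le1/r,\qquad t_0\le2/r,\qquad\sum_{j\ne0,i}\sqrt{t_j}\le\sqrt{r\theta}\le r^{-1/2}.$$
Hence $\delta_i:=F_1(g_i)-f(\rho)$ lies in $[0,Cr^{-1/2}]$, and $\sum_i\delta_i^2\le C^2$.

*Step 3: exact ties on $A$.* Call a function on $A$ *realizable* if it equals $\|x-gy\|^2$ in some orthogonal representation of $A$. Nonnegative combinations of realizable functions are realizable, by taking direct sums.

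The function $t_0^2$ is realizable in the plane. Each $\sqrt{t_j}$ has the form $|\omega-\psi(g)|^{1/2}$, with $\psi$ a character and $|\omega|=1$. Schoenberg's theorem [16] says that a Euclidean metric raised to a power in $(0,1)$ is again Euclidean. So the finite set $\psi(A)\cup\omega\psi(A)$, with metric $|z-z'|^{1/4}$, embeds isometrically in a Euclidean space. With its centroid placed at the origin, the action of $A$ extends orthogonally to its span. Thus $\sqrt{t_j}$ is realizable.

Using point masses in $\mathbb R[A]$, we also realize
$$F_2(g)=\Big\|\tfrac12\sum_i\delta_i\mathbf 1_{g_i}-g\mathbf 1_e\Big\|^2=1+\tfrac14\sum_i\delta_i^2-\sum_i\delta_i\mathbf 1_{g_i}(g).$$
Let $x_0,y_0$ realize $t_0^2+6\sum_{j=0}^r\sqrt{t_j}+F_2$. Then $F=F_1+F_2$ on $A$. Its minimum there is
$$D=f(\rho)+1+\tfrac14\sum_i\delta_i^2,$$
attained at every $g_i$. This number is bounded by an absolute constant, while $\|x_i-g_iy_i\|^2\ge1$.

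*Step 4: extension to $G$.* Append to both $x_0$ and $y_0$ one $A$-fixed coordinate equal to $\sqrt D$. Let $E_0$ be the representation induced from $A$ to $G$, with $x_0,y_0$ in the summand of the coset $A$. The values of $F$ on $A$ are unchanged. For $g\notin A$, the vectors $x_0$ and $gy_0$ are orthogonal, so $F(g)\ge2D$. $\square$

*Proof of Theorem 3.4.* Put $\tau=3\epsilon/c_0$, which is at most $1/2$ for small $\epsilon$. Fix $d$, and use the vectors of Lemma 4.8 in (4.4). Under the null hypothesis, all $s_j$ equal $1$. Under the alternative, one uniformly chosen $s_i$ is changed to $1-\tau$.

By (4.5), $\operatorname{dist}(a,b)^2$ tends to $D$ under the null hypothesis. Under the alternative, evaluating at $g_i$ shows that its limit is at most $(1-3\epsilon)D$. Since $(1+\epsilon)(1-3\epsilon)<1-\epsilon$, the sketch gives a test with both errors at most $\beta+o(1)$. By Lemma 4.6, it is a randomized test based on $Z_1,\dots,Z_r$.

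The likelihood ratio of $\mathcal N(0,1-\tau)$ to $\mathcal N(0,1)$ has second moment $(1-\tau^2)^{-1/2}$ under the latter law. So under the null hypothesis, the likelihood ratio of our mixture has variance
$$V=\frac{(1-\tau^2)^{-md/2}-1}r\le\frac{e^{md\tau^2}-1}r.$$
Cauchy–Schwarz, followed by $N\to\infty$, gives $1-2\beta\le\sqrt{V\beta}$. Therefore
$$md\tau^2\ge\log\Big(1+\frac r{4\beta}\Big).$$

Taking $d=1$ gives $m\tau^2\ge\log2$. Taking the $d$ that attains (1.1) gives $m\tau^2\ge\Lambda(G,\beta)/8-C$. Together these imply $m\tau^2\ge c\Lambda(G,\beta)$. $\square$

## 5 Conclusion

When the linear step goes first, almost all of the saving from equivalences remains, and true distances are preserved. The residual cost is at most of order $\epsilon^{-2}\log\log\#G$ channels, and formula (1.1) determines it for each group.

Two questions are left open. The first is the leading constant for large $k$, where our bounds differ by up to a factor of $2$. The second is whether the pointwise map of Corollary 3.2 also achieves a doubly logarithmic bound for every non-abelian group.

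## A [Appendix] Proofs of Lemmas 4.2 and 4.7

*Proof of Lemma 4.2.* Fix a real $h<M/2$. The function $\mu\mapsto-\frac12\log(1-2h\mu)$ is convex on $[0,1/M]$ and vanishes at $0$. Hence
$$\log\mathbb Ee^{hS}\le-\tfrac M2\log(1-2h/M).$$
Markov's inequality with $h=My/(2+2y)$ bounds the upper tail by $e^{-M\alpha(y)}$. For $y<1$, replacing $y$ by $-y$ bounds the lower tail by $e^{-M\alpha(-y)}\le e^{-M\alpha(y)}$. For $y\ge1$, the lower tail is empty. $\square$

*Proof of Lemma 4.7.* Let $f_\pm$ be the two densities, and put $\ell=\log(f_+/f_-)$. Then
$$2p=\int\min(f_+,f_-)=\int\sqrt{f_+f_-}\;e^{-|\ell|/2}.$$
The function $\sqrt{f_+f_-}$ is $(1-\tau^2)^{M/4}$ times the density of $\mathcal N(0,(1-\tau^2)I_M)$. Under this law, $\ell$ is distributed as $\tau\chi_M^2-M\operatorname{artanh}\tau$. So $\mathbb E|\ell|\le\tau\sqrt{2M}+M\tau^3/2$.

Jensen's inequality and $-\log(1-\tau^2)\le\tau^2+\tau^3$ give
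$$\log\frac1{2p}\le\frac{M\tau^2}4(1+2\tau)+\tau\sqrt{M/2}.$$
Finally, $\tau\sqrt{M/2}\le\theta M\tau^2/4+1/(2\theta)$. $\square$
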